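# Gaussian-Width Confidence Sets for Coverage-Constrained Conformal Model Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal pipelines run on a common outcome stream tend to miss on the same rounds. The Coverage-Constrained Sequential Model Confidence Set (CC-SMCS) of Li and Zhu (2026) does not use this dependence: it splits its error budget over $M$ pipelines and $R$ constraints. We prove the same finite-sample, time-uniform guarantee, under the same assumptions and at the same level, for model sets contained in theirs on every sample path. The main tool is a Gaussian comparison inequality for martingales with leading constant one and an observable remainder. On independent or weakly dependent stationary streams, the Gaussian width of the library replaces the Bonferroni term once $\log^5(MR)=o(t)$, and $\log\log t$ replaces $\log t$. We also prove a matching lower bound. Near the coverage boundary, the scaled margin needed to identify the oracle is twice the Gaussian width, up to an additive term independent of the library size.

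## 1. Introduction

A library of conformal pipelines is usually built by varying a few design choices, such as the score, the calibration window, or the split of miscoverage between the tails. Such a library can be large and yet contain few distinct behaviors. The statistical cost of comparing its members should reflect this.

Li and Zhu (2026) pose the comparison as inference on $\mathcal M_t^\star$, the set of cheapest pipelines that meet all prefix-average coverage constraints at time $t$. Their main theorem provides certified, possibly feasible, and possibly optimal sets satisfying

$$
\mathbb P\Big(\forall t\ge1:\ \widehat{\mathcal V}^{\rm cert}_t\subseteq\mathcal V^\star_t\subseteq\widehat{\mathcal V}^{\rm pos}_t,\quad \mathcal M^\star_t\subseteq\widehat{\mathcal M}^{\rm proj}_t\Big)\ge1-\delta, \tag{1}
$$

where $\mathcal V_t^\star$ is the feasible set. No stationarity is assumed. The proof takes a union bound over $d=MR$ streams, and the resulting radius has order $\sqrt{\{\log t+\log(d/\delta)\}/t}$ however similar the streams are.

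The obstacle to removing the union bound is adaptivity. With independent data one would use a bootstrap critical value. For adapted data, the covariance can react to past noise, and uniform deviations can far exceed their independent counterparts even for nested sets (Rakhlin et al., 2015).

We therefore fix a Gaussian reference on a short pilot segment and charge for multiplicity only on the later disagreement that exceeds it. This gives a boundary that is valid for every adapted process. Suppose, in addition, that the miss indicators are i.i.d. over time with covariance $\Sigma$. With high probability the radius then satisfies

$$
\sqrt t\,\max_i\mathrm{rad}_{i,t}\le(1+o(1))\Big\{\mathfrak w+\sigma\sqrt{2\log\log t}\Big\}+O\Big(\{\log^5(dt)/t\}^{1/6}\Big), \tag{2}
$$

where $\mathfrak w=\mathbb E\max_iG_i$ for $G\sim N(0,\Sigma)$ and $\sigma^2=\max_i\Sigma_{ii}$. The Gaussian width $\mathfrak w$ is at most $\sigma\sqrt{2\log d}$, and it can stay bounded as $d\to\infty$.

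**Contributions.**

1. We prove (1) for sets that are pathwise at least as informative as those of Li and Zhu, for every choice of their parameters (Theorem 5.2).
2. We establish (2) without any condition on the rank or correlation structure of $\Sigma$ (Theorem 5.4).
3. We show that the critical margin for oracle identification after $n$ rounds is $\{2\mathfrak w+O(\sigma)\}/\sqrt n$ in a boundary experiment with arbitrary dependence among pipelines. The lower bound covers every valid rule (Theorem 5.6).

## 2. Related Work

**Model confidence sets.** Hansen et al. (2011) account for dependence among models by the bootstrap, with an asymptotic guarantee at a fixed sample size. Arnold et al. (2026) obtain time-uniform model sets by averaging e-processes. Our target and projection rule are those of Li and Zhu (2026). We change the confidence region that is projected.

**Simultaneous confidence sequences.** Howard et al. (2021) and Chugg and Ramdas (2025) give scalar boundaries for average conditional means. Using these streamwise can improve the dependence on $t$, but leaves the term $\log d$. Denoodt et al. (2026) average coordinatewise wealth processes for a constant vector mean, with each coordinate keeping its Bonferroni weight. Mineiro and Howard (2023) treat thresholds under nonstationarity, with widths governed by smoothness. Block et al. (2021) bound martingale suprema, up to constants, by sequential majorizing measures. We treat arbitrary finite libraries and attain the ordinary Gaussian width with constant one.

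**Gaussian comparison for martingales.** Shamov (2010) proves a Slepian-type inequality for continuous martingales. Belloni and Oliveira (2018) and Su and Sun (2026) give high-dimensional martingale central limit theorems. These two results concern a fixed time, and their errors depend on the unknown predictable quadratic variation. Our inequality is one-sided, but it is uniform in time and computed entirely from the data.

**Proof techniques.** We use the soft-max interpolation of Chatterjee (2005), random playout (Rakhlin et al., 2012), perturbed test functions (Kushner, 1984), and a self-tuned temperature (de Rooij et al., 2014). Passing from convex comparisons to tail bounds follows Bentkus (2004). The lower bound adapts the classical fact that a Brownian motion can have a drift in a larger filtration (Jeulin and Yor, 1990; see also Lowther, 2020).

## 3. Setup and Target

We use the setting of Li and Zhu and write $i=(m,r)\in[d]$ for a pipeline–constraint pair. The outcomes $Y_t$ are adapted to a filtration $(\mathcal G_t)$. The prediction sets $C_{it}$ and exposures $a_{rt}\in[0,1]$ are predictable, and $\tau_r\in(0,1)$ is the tolerated miscoverage. Put

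$$
B_{it}=\mathbf 1\{Y_t\notin C_{it}\},\qquad X_{it}=a_{rt}(B_{it}-\tau_r),\qquad S_{i,t}=\sum_{s\le t}X_{is},
$$

$$
A_{r,t}=\sum_{s\le t}a_{rs},\qquad \Gamma_{i,t}=\frac1{A_{r,t}}\sum_{s\le t}\mathbb E[X_{is}\mid\mathcal G_{s-1}],
$$

with $\Gamma_{i,t}=0$ if $A_{r,t}=0$. Then $Z_{i,t}=S_{i,t}-A_{r,t}\Gamma_{i,t}$ is a martingale. The cost $Q_{m,t}$ is an observed weighted average of predictable set sizes.

**Definition 3.1 (Feasible and oracle sets).** Let

$$
\mathcal V_t^\star=\{m:\Gamma_{mr,t}\le0\ \text{for all }r\},\qquad \mathcal M_t^\star=\operatorname*{arg\,min}_{m\in\mathcal V^\star_t}Q_{m,t},
$$

where the argmin over an empty set is empty.

## 4. Gaussian-Width Sequential Model Confidence Sets

### 4.1 A simultaneous boundary for coverage risk

Let $\widehat B_{it}$ be the exposure-weighted mean of $B_{i1},\dots,B_{i,t-1}$, equal to $\tau_r$ before any exposure. Define the residuals

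$$
x_{it}=a_{rt}(B_{it}-\widehat B_{it})\in[-1,1].
$$

Every vector in $\mathbb R^d$ is given an extra coordinate, indexed by $0$ and equal to zero. Maxima over $i$ run over $[d]$ unless stated otherwise. For $G\sim N(0,\Sigma)$, define

$$
\Delta_{ij}(\Sigma)=\mathbb E(G_i-G_j)^2,\qquad \mathrm{ES}_\nu(\Sigma)=\min_{u\in\mathbb R}\Big\{u+\nu^{-1}\mathbb E\big(\max_iG_i-u\big)_+\Big\}.
$$

The second quantity is the expected shortfall of $\max_iG_i$. It is nonnegative, and the minimum is attained at the $(1-\nu)$-quantile (Rockafellar and Uryasev, 2002).

Fix a horizon $n$, a level $\nu\in(0,1/3]$, and an integer $\ell\ge100$. Set

$$
\Lambda=\log(dn/\nu),\qquad \widehat\Sigma=\ell^{-1}\sum_{s\le\ell}x_sx_s^\top .
$$

Divide the rounds after $\ell$ into consecutive blocks $J$ of length $\ell$. The *excess disagreement* is

$$
\mathcal D_t=\sum_J\ \max_{0\le i<j\le d}\ \max_{I\subseteq J\cap[1,t]}\ \sum_{s\in I}\Big\{(x_{is}-x_{js})^2-\Delta_{ij}(\widehat\Sigma)\Big\},
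$$

where $I$ ranges over intervals, including the empty one. For $\ell<t\le n$, define

$$
b^{\rm G}_t=\sqrt n\,\mathrm{ES}_\nu(\widehat\Sigma)+4\sqrt{\Lambda\mathcal D_t}+5\Lambda\sqrt\ell+3n/\ell, \tag{3}
$$

and let $b_t^{\rm G}=\infty$ for $t\le\ell$.

**Proposition 4.1.** *For every process in Section 3,*

$$
\mathbb P\big(\exists t\le n:\ \|Z_t\|_\infty>b^{\rm G}_t\big)\le3\nu .
$$

*This remains true if $\widehat\Sigma$ is replaced throughout by any $\mathcal G_\ell$-measurable covariance matrix with diagonal at most one.*

The proof is in Appendix B.1. The second term of (3) pays for changes that the pilot did not anticipate.

### 4.2 Allocating the error budget

Let $\psi(\lambda)=-\log(1-\lambda)-\lambda$. Let $f_\rho$ be the density on $(0,1)$ proportional to $(1-\lambda)^{\rho-1}e^{-\rho(1-\lambda)}$. Li and Zhu bound $|Z_{i,t}|$ by $b_{\delta\pi_i,\rho}(V_{i,t})$, where $V_{i,t}=\sum_{s\le t}x_{is}^2$, the weights $\pi_i>0$ sum to one, and

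$$
b_{\eta,\rho}(v)=\inf\Big\{z\ge0:\int_0^1e^{\lambda z-\psi(\lambda)v}f_\rho(\lambda)\,d\lambda\ge2/\eta\Big\}.
$$

This boundary always leaves part of its budget unspent. Define

$$
\kappa=\frac{1-\delta}4\int_0^1\Big\{\psi(\lambda)-\frac{\lambda^2}2\Big\}\exp\Big\{-\frac{2\lambda}{\sqrt{1-\delta}}-2\psi(\lambda)\Big\}f_\rho(\lambda)\,d\lambda .
$$

The constant $\kappa\in(0,1)$ depends only on $\delta$ and $\rho$.

**Proposition 4.2.** *For every $i$ and $0<\eta\le\delta$,*

$$
\mathbb P\big(\exists t:\ |Z_{i,t}|>b_{\eta,\rho}(V_{i,t})\big)\le(1-\kappa)\eta .
$$

The proof is in Appendix B.2. We spend the remaining budget on (3), over a sequence of windows. A *schedule* consists of positive integers $n_1\le n_2\le\cdots$ tending to infinity and weights $\omega_k>0$ with $\sum_k\omega_k\le1$. Window $k$ has horizon $n_k$ and parameters

$$
\nu_k=\kappa\delta\omega_k/3,\qquad \Lambda_k=\log(dn_k/\nu_k),\qquad \ell_k=\max\big\{100,\lceil n_k^{2/3}\Lambda_k^{-1/3}\rceil\big\}.
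$$

Time $t$ is served by the first window with $n_k\ge t$, and $b_t^{\rm G}$ now refers to that window. The *default schedule* is

$$
n_k=\Big\lfloor\exp\sum_{j=1}^k\frac1{\log(j+2)}\Big\rfloor,\qquad \omega_k=\frac1{\log_2(k+1)}-\frac1{\log_2(k+2)} .
$$

### 4.3 Projection onto the constrained argmin

For $A_{r,t}>0$, let $[L_{i,t},U_{i,t}]$ have center $S_{i,t}/A_{r,t}$ and radius

$$
\mathrm{rad}_{i,t}=\min\big\{b_{\delta\pi_i,\rho}(V_{i,t}),\,b^{\rm G}_t\big\}\big/A_{r,t}. \tag{4}
$$

If $A_{r,t}=0$, take the whole line. Applying the projection rule of Li and Zhu gives

$$
\widehat{\mathcal V}^{\rm pos}_t=\{m:\max_rL_{mr,t}\le0\},\qquad \widehat{\mathcal V}^{\rm cert}_t=\{m:\max_rU_{mr,t}\le0\},
$$

$$
\widehat{\mathcal M}^{\rm proj}_t=\Big\{m\in\widehat{\mathcal V}^{\rm pos}_t:\ Q_{m,t}\le\min_{j\in\widehat{\mathcal V}^{\rm cert}_t}Q_{j,t}\Big\},
$$

with $\min\varnothing=\infty$. Deleting $b_t^{\rm G}$ from (4) recovers their sets, which we mark with a tilde.

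## 5. Theoretical Guarantees

Validity needs only the protocol of Li and Zhu.

**Assumption 5.1.** The quantities $M,R,\tau_r,\delta,\pi_i,\rho$ and the schedule are chosen before evaluation. Prediction sets, exposures, set costs and cost weights are predictable. Outcomes and miss indicators are adapted, and each reported $Q_{m,t}$ is finite.

### 5.1 Time-uniform coverage and pathwise domination

**Theorem 5.2.** *Under Assumption 5.1, the sets of Section 4.3 satisfy (1). Moreover, on every sample path and for every $t$,*

$$
\widetilde{\mathcal V}^{\rm cert}_t\subseteq\widehat{\mathcal V}^{\rm cert}_t,\qquad \widehat{\mathcal V}^{\rm pos}_t\subseteq\widetilde{\mathcal V}^{\rm pos}_t,\qquad \widehat{\mathcal M}^{\rm proj}_t\subseteq\widetilde{\mathcal M}^{\rm proj}_t .
$$

Theorem 5.2 implies the main theorem of Li and Zhu with the same parameters, and it likewise permits data-dependent stopping. Appendix B.3 gives the proof. The next two subsections quantify the gain.

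### 5.2 Contraction of the oracle confidence set

The following condition is used only to evaluate the radius. The procedure does not know whether it holds.

**Assumption 5.3.** Exposures equal one, and the vectors $B_t$ have a common marginal law with mean $p$ and covariance $\Sigma$. For some $K\ge1$, all $i,j\in[d]$, all nonempty time intervals $I$, and all $u>0$,

$$
\mathbb P\Big(\Big|\sum_{s\in I}(B_{is}B_{js}-\mathbb EB_{is}B_{js})\Big|>u\Big)\le2e^{-u^2/(K|I|)} .
$$

By Hoeffding's inequality, i.i.d. streams satisfy this with $K=1$, and stationary $h$-dependent streams with $K=h+1$.

**Theorem 5.4.** *Let Assumptions 5.1 and 5.3 hold, and fix a window with parameters $(n,\nu,\Lambda,\ell)$ such that $n\ge\Lambda$. With probability at least $1-\nu/n$, every $t>\ell$ served by this window satisfies*

$$
b_t^{\rm G}\le\sqrt n\,\mathrm{ES}_\nu(\Sigma)+CK^{1/4}n^{1/3}\Lambda^{5/6}, \tag{5}
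$$

*where $C$ is an absolute constant. Furthermore,*

$$
\mathrm{ES}_\nu(\Sigma)\le\min\Big\{\mathfrak w+\sigma\sqrt{2\log(1/\nu)},\ \sigma\sqrt{2\log(d/\nu)}\Big\}. \tag{6}
$$

*For the default schedule and fixed $\delta,\rho,K$, inequality (2) holds with probability at least $1-1/t$ as $t\to\infty$, uniformly over all such laws with $\log^5d\le t$.*

Appendix B.4 gives the proof. For a fixed law, Borel–Cantelli yields

$$
\limsup_{t\to\infty}\sqrt{\frac t{2\log\log t}}\,\max_i\mathrm{rad}_{i,t}\le\sigma\qquad\text{almost surely},
$$

which is the constant in the law of the iterated logarithm for i.i.d. streams.

The exclusion criteria of Li and Zhu apply with the smaller radius. When all intervals cover, $m$ is excluded if $\Gamma_{mr,t}>2\,\mathrm{rad}_{mr,t}$ for some $r$. It is also excluded if a strictly cheaper $j$ has $\Gamma_{jr,t}\le-2\,\mathrm{rad}_{jr,t}$ for all $r$. We next show that both the Gaussian width and this factor two are necessary.

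### 5.3 The coverage boundary

Call a model-set rule *valid* if it is a function of the observed history, possibly randomized, and covers $\mathcal M_t^\star$ at all times with probability at least $1-\delta$ whenever Assumption 5.1 holds. Such a rule must allow for the following alternative explanation of i.i.d. data.

**Proposition 5.5.** *Let the outcomes be i.i.d. and the prediction sets fixed. Put $p=\mathbb EB_1$ and $\bar B_n=n^{-1}\sum_{t\le n}B_t$. On an extension of the probability space there are filtrations $(\mathcal G^{(n)}_t)_{t\ge0}$, to which the outcomes are adapted, such that*

$$
\frac1n\sum_{t\le n}\mathbb E\big[B_t\mid\mathcal G^{(n)}_{t-1}\big]=2\bar B_n-p+o_{\mathbb P}(n^{-1/2}).
$$

Thus the same data are compatible with the risk vector $p$ and with its reflection through the sample mean.

Now fix $M\ge2$, take $R=1$ with unit exposure, and let the outcomes be i.i.d. The first $M-1$ pipelines use arbitrary fixed sets, each with miscoverage $p_0\in(0,1)$. Pipeline $M$ reports the whole outcome space and has strictly the highest cost. Let $G\sim N(0,\Sigma)$ with $\Sigma=\operatorname{Cov}(B_1)$, so that $\sigma^2=p_0(1-p_0)$. In experiment $n$, set

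$$
\tau=p_0-c/\sqrt n,\qquad c>0.
$$

In the natural filtration, the oracle is $\{M\}$.

**Theorem 5.6.** *In these experiments, the following hold as $n\to\infty$.*

*(a) Any valid rules $\widehat{\mathcal S}$, even if tuned to $n$, $c$ and the outcome law, satisfy*

$$
\limsup_n\mathbb P(\widehat{\mathcal S}_n=\{M\})\le\delta+\mathbb P\big(2\max_iG_i\le c\big).
$$

*(b) With fixed $\rho$, $n_1=n$ and $\omega_1=1/2$, the rule of Section 4.3 satisfies*

$$
\liminf_n\mathbb P(\widehat{\mathcal M}^{\rm proj}_n=\{M\})\ge\mathbb P\big(\max_iG_i+\mathrm{ES}_{\kappa\delta/6}(\Sigma)<c\big).
$$

*(c) With any $\rho$ and weights, possibly depending on $n$, the rule of Li and Zhu satisfies*

$$
\limsup_n\mathbb P(\widetilde{\mathcal M}^{\rm proj}_n=\{M\})\le\Phi\Big(c/\sigma-\sqrt{2\log\{2(M-1)/\delta\}}\Big).
$$

Appendix B.5 proves both results. Gaussian concentration and (6) turn (a) and (b) into a threshold. For any $u>0$:

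- If $c\le2\mathfrak w-2\sigma u$, every valid rule identifies the oracle with limiting probability at most $\delta+e^{-u^2/2}$.
- If $c\ge2\mathfrak w+\sigma\{u+\sqrt{2\log(6/(\kappa\delta))}\}$, our rule does so with limiting probability at least $1-e^{-u^2/2}$.

The gap between these thresholds depends on neither $M$ nor the correlations.

The factor two comes from allowing nonstationarity. Consider the rule that reports $\{M\}$ at time $n$ if $\min_{m<M}S_{m,n}>\sqrt{n\log(1/\delta)/2}$, and reports $[M]$ otherwise. By Hoeffding's inequality it covers the oracle under every i.i.d. law in the natural filtration, and it succeeds with high probability at $c=\mathfrak w+O(1)$. For large $\mathfrak w$, validity for all adapted processes therefore at least doubles the critical margin, to first order.

## 6. An Example

Let $Y_t$ be i.i.d. uniform on $[0,1]$ and let $p_0\le1/2$. For $m<M$, take $C_m=[u_m,1-p_0+u_m]$ with $u_m\in[0,p_0]$, and let $C_M=[0,1]$. The first $M-1$ pipelines differ only in how they divide miscoverage between the tails.

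The associated Gaussian process satisfies $\mathbb E\{G(u)-G(v)\}^2=2|u-v|$. Hence $G(u)-G(0)$ is a Brownian motion with variance $2u$, and for every $M$,

$$
\mathfrak w\le\mathbb E\,G(0)_++\mathbb E\max_{u\le p_0}\{G(u)-G(0)\}\le\sqrt{p_0/(2\pi)}+2\sqrt{p_0/\pi}<2\sqrt{p_0}.
$$

Our radius is therefore $O(\sqrt{\log\log t/t})$ with high probability, uniformly over $M\le\exp(t^{1/5})$. In Theorem 5.6, a constant $c$ suffices for our rule, while the rule of Li and Zhu needs $c$ of order $\sqrt{\log M}$.

At the other extreme, independent misses give $\mathfrak w\sim\sigma\sqrt{2\log M}$. Part (a) then shows that no valid rule avoids the logarithmic cost.

## 7. Conclusion

The cost of multiplicity in coverage-constrained model selection is the Gaussian width of the library, and this cost can be attained without giving up validity for arbitrary adapted data.

The guarantee and the domination hold in finite samples, but the strict gain is a large-sample result. The constants in (3) are conservative, and the new boundary becomes active only far beyond the horizons simulated by Li and Zhu. We report no numerical experiments. The lower bound takes $n\to\infty$ for each fixed library, and we do not establish its constant when $M$ grows faster than $n$.

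## Appendix A. Notation and Algorithm

Fix a window. For $0\le i<j\le d$, write $y_{ij,t}=(x_{it}-x_{jt})^2$ and $\Delta_{ij}=\Delta_{ij}(\widehat\Sigma)$. Both lie in $[0,4]$. In the recursion below, a superscript minus denotes the value at time $t-1$, replaced by zero when $t$ opens a block. Starting from $\mathcal D_\ell=0$, compute

$$
e_{ij,t}=(e^-_{ij,t}+y_{ij,t}-\Delta_{ij})_+,\qquad o_t=\max\{o_t^-,\max_{i<j}e_{ij,t}\},\qquad \mathcal D_t=\mathcal D_{t-1}+o_t-o_t^- . \tag{7}
$$

Here $e_{ij,t}$ is the largest excess over an interval of the current block ending at $t$, and $o_t$ is that block's contribution to $\mathcal D_t$. In particular, $0\le o_t\le4\ell$ and $\mathcal D_t\le4(t-\ell)$.

The update takes $O(d^2)$ operations per round and window. The Gaussian integral $\mathrm{ES}_\nu(\widehat\Sigma)$ is needed once per window, and any upper bound on it preserves Theorem 5.2.

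## Appendix B. Proofs

### B.1 Gaussian comparison boundary

Assume $n>\ell$, and condition on $\mathcal G_\ell$ so that $\widehat\Sigma$ is fixed. Let $\mathbb E_G$ integrate over an independent $G\sim N(0,\widehat\Sigma)$. Put

$$
\xi_t=Z_t-Z_{t-1}=x_t-\mathbb E[x_t\mid\mathcal G_{t-1}].
$$

Each $\xi_{it}$ is conditionally centered and lies in a predictable interval of length at most one.

Set $\varpi_i=e^{-\Lambda}$ for $i\ge1$ and $\varpi_0=1-\nu/n$. These weights sum to one. For $z\in\mathbb R^d$ and $\beta>0$, define

$$
F_\beta(z)=\frac1\beta\log\sum_{i=0}^d\varpi_ie^{\beta z_i},\qquad q_i(z)=\varpi_ie^{\beta\{z_i-F_\beta(z)\}},\qquad k_{ij}=q_iq_j .
$$

The function $F_\beta$ is convex and 1-Lipschitz for $\|\cdot\|_\infty$, and it is nondecreasing in $\beta$. Its gradient is $(q_i)_{i\ge1}$. With sums over $0\le i<j\le d$,

$$
h^\top\nabla^2F_\beta\,h=\beta\sum_{i<j}k_{ij}(h_i-h_j)^2,\qquad \sum_{i<j}k_{ij}\le1-q_0, \tag{8}
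$$

$$
\log\frac{k_{ij}(z+h)}{k_{ij}(z)}=\beta(h_i+h_j)-2\beta\{F_\beta(z+h)-F_\beta(z)\}. \tag{9}
$$

For a real array $c=(c_{ij})_{i<j}$, define the potential

$$
\Psi_\beta(z,c)=F_\beta(z)+\frac\beta2\sum_{i<j}k_{ij}(z)c_{ij}.
$$

It is nondecreasing in each $c_{ij}$. Scalars are added to arrays entrywise.

The array $c$ records an allowance for future disagreement. Part (i) of the next lemma trades a larger allowance for a higher threshold. Part (ii) uses the allowance to compare a martingale step with a Gaussian step.

**Lemma B.1.** *Let $0<\beta\le1/(4\sqrt\ell)$.*

*(i) If $\alpha\ge0$ and $|c_{ij}+s|\le8\ell$ for all $i<j$ and $s\in[0,\alpha]$, then*

$$
\Psi_\beta(z-\beta\alpha\mathbf 1,\,c+\alpha)\le\Psi_\beta(z,c).
$$

*(ii) Let $z,\beta,c,o$ be $\mathcal G_{t-1}$-measurable with $0\le c_{ij}\le o$, and put $\chi=36\beta+4\beta^2o$. Then*

$$
\mathbb E\big[\Psi_\beta(z+\xi_t,\ c+\Delta-y_t-\chi)\mid\mathcal G_{t-1}\big]\le\mathbb E_G\Psi_\beta(z+G,c).
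$$

*Proof.* (i) Along $s\mapsto z-\beta s\mathbf 1$, the derivative of $F_\beta$ is $-\beta(1-q_0)$. The derivative of $\log q_0$ is $\beta^2(1-q_0)$, and that of $\log q_i$ is $-\beta^2q_0$ for $i\ge1$. Hence $|dk_{ij}/ds|\le2\beta^2k_{ij}$. By (8),

$$
\frac d{ds}\Psi_\beta(z-\beta s\mathbf 1,c+s)\le\beta(1-q_0)\big(-1+\tfrac12+8\ell\beta^2\big)\le0 .
$$

(ii) We first derive three bounds from (9). Since $\|\xi_t\|_\infty\le1$,

$$
e^{-4\beta}\le k_{ij}(z+\theta\xi_t)/k_{ij}(z)\le e^{4\beta},\qquad 0\le\theta\le1. \tag{10}
$$

By convexity, the right side of (9) at $h=\xi_t$ is at most $\beta(\xi_{it}+\xi_{jt}-2\langle q(z),\xi_t\rangle)$. The variable in parentheses is conditionally centered, with range of length at most four. Hoeffding's lemma gives

$$
\mathbb E[k_{ij}(z+\xi_t)\mid\mathcal G_{t-1}]\le e^{2\beta^2}k_{ij}(z). \tag{11}
$$

For $\theta\in[0,1]$, Jensen's inequality and $\widehat\Sigma_{ii}\le1$ give

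$$
\mathbb E_GF_\beta(z+\sqrt\theta G)-F_\beta(z)\le\frac1\beta\log\sum_{i=0}^dq_i(z)\,\mathbb E_Ge^{\beta\sqrt\theta G_i}\le\frac\beta2 .
$$

Taking expectations in (9) and applying Jensen's inequality again,

$$
\mathbb E_Gk_{ij}(z+\sqrt\theta G)\ge e^{-\beta^2}k_{ij}(z). \tag{12}
$$

Let $v_{ij}=\mathbb E[y_{ij,t}\mid\mathcal G_{t-1}]\le4$. It dominates $\mathbb E[(\xi_{it}-\xi_{jt})^2\mid\mathcal G_{t-1}]$. Expand $F_\beta$ to second order using (8) and (10). Apply (11) to the nonnegative coefficient $c_{ij}+\Delta_{ij}$, and (10) to $y_{ij,t}+\chi$. The left side of (ii) is then at most

$$
F_\beta(z)+\frac\beta2\sum_{i<j}k_{ij}(z)\Big\{e^{4\beta}v_{ij}+e^{2\beta^2}(c_{ij}+\Delta_{ij})-e^{-4\beta}(v_{ij}+\chi)\Big\}.
$$

Gaussian integration by parts and (8) give

$$
\frac d{d\theta}\mathbb E_GF_\beta(z+\sqrt\theta G)=\frac\beta2\sum_{i<j}\Delta_{ij}\,\mathbb E_Gk_{ij}(z+\sqrt\theta G).
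$$

By (12), the right side of (ii) is therefore at least

$$
F_\beta(z)+\frac\beta2\sum_{i<j}k_{ij}(z)\,e^{-\beta^2}(c_{ij}+\Delta_{ij}).
$$

It remains to check that

$$
e^{4\beta}\big\{8\sinh(4\beta)+(e^{2\beta^2}-e^{-\beta^2})(o+4)\big\}\le\chi .
$$

Since $\ell\ge100$, we have $\beta\le1/40$. The left side is thus at most $1.106\{32.06\beta+3.01\beta^2(o+4)\}\le36\beta+4\beta^2o$. ∎

*Proof of Proposition 4.1.* For $t>\ell$, let $t_0$ be the last round before the block containing $t$. Define

$$
\beta_t=\tfrac12(4\ell+\mathcal D_{t_0}/\Lambda)^{-1/2},\qquad c_{ij,t}=o_t-e_{ij,t},\qquad \chi_t=36\beta_t+4\beta_t^2o_t^- ,
$$

with $\beta_\ell=1/(4\sqrt\ell)$ and $c_\ell=0$. The sequence $\beta_t$ is predictable, nonincreasing, and constant on blocks. Also $0\le c_{ij,t}\le o_t$ and $\chi_t\le2$. Write $c_t^-=o_t^--e_t^-$.

Let $u_\ell$ be the $(1-\nu)$-quantile of $\sqrt{n-\ell}\max_iG_i$, and set

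$$
\alpha_t=\chi_t+o_t-o_t^-,\qquad u_t=u_{t-1}+\beta_t\alpha_t,
$$

$$
N_t=\mathbb E_G\Psi_{\beta_t}\big(Z_t-Z_\ell-u_t\mathbf 1+\sqrt{n-t}\,G,\ c_t\big),\qquad \ell\le t\le n .
$$

*Step 1: $N_t$ is a supermartingale.* Put $c'=c_t^-+\Delta-y_t-\chi_t$. Recursion (7) gives $c_t\le c'+\alpha_t$. Moreover, $c'\ge-6$ and $c'+\alpha_t\le o_t+4\le8\ell$. Monotonicity in $c$ and Lemma B.1(i) yield, for every $z$,

$$
\Psi_{\beta_t}(z+\xi_t-\beta_t\alpha_t\mathbf 1,c_t)\le\Psi_{\beta_t}(z+\xi_t,c').
$$

For predictable $z$, Lemma B.1(ii) bounds the conditional mean of the right side by $\mathbb E_G\Psi_{\beta_t}(z+G,c_t^-)$.

Next, $\Psi_{\beta_t}(\cdot,c_t^-)\le\Psi_{\beta_{t-1}}(\cdot,c_{t-1})$. Within a block this is an equality. At the start of a block it follows from $c_t^-=0$, $c_{t-1}\ge0$ and $F_{\beta_t}\le F_{\beta_{t-1}}$.

Take $z=Z_{t-1}-Z_\ell-u_{t-1}\mathbf 1+\sqrt{n-t}\,G'$ and integrate over an independent copy $G'$ of $G$. This gives $\mathbb E[N_t\mid\mathcal G_{t-1}]\le N_{t-1}$.

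*Step 2: Ville's inequality.* Since $F_\beta(z)\le(\max_iz_i)_+$,

$$
N_\ell\le\bar N:=\mathbb E_G\big(\sqrt{n-\ell}\max_iG_i-u_\ell\big)_+ .
$$

Convexity of $F_\beta$ and $c_t\ge0$ give

$$
N_t\ge\max\Big\{\max_i(Z_{i,t}-Z_{i,\ell})-u_t-\frac\Lambda{\beta_t},\ \frac{\log\varpi_0}{\beta_t}\Big\}.
$$

Because $\Lambda\ge1$ and $\mathcal D_t\le4(n-\ell)$, we have $1/\beta_t\le4\sqrt n$. Also $\log\varpi_0\ge-2\nu/n$. Hence $N_t\ge-8\nu/\sqrt n\ge-\nu$.

Ville's inequality for $N_t+\nu$ shows that, with probability at least $1-\nu$, we have $N_t\le\bar N/\nu+1$ for all $t$. Since $u_\ell+\bar N/\nu=\sqrt{n-\ell}\,\mathrm{ES}_\nu(\widehat\Sigma)$, on this event

$$
\max_i(Z_{i,t}-Z_{i,\ell})\le\sqrt n\,\mathrm{ES}_\nu(\widehat\Sigma)+1+\Lambda/\beta_t+(u_t-u_\ell). \tag{13}
$$

*Step 3: the remainder.* By definition, $\Lambda/\beta_t\le4\Lambda\sqrt\ell+2\sqrt{\Lambda\mathcal D_t}$. The terms $36\beta_s^2$ contribute at most $9n/(4\ell)$ to $u_t-u_\ell$.

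For the other terms, consider one block, truncated at $t$. Let $\beta$ be its temperature, and suppose the excess disagreement rises from $D$ to $D+o$ on it. Then $\sum_s4\beta^2o_s^-\le o/4$ and $\sum_s(o_s-o_s^-)=o$. Since $o\le4\ell\Lambda$, the block contributes at most

$$
\frac54\beta o=\frac{5\sqrt\Lambda\,o}{8\sqrt{4\ell\Lambda+D}}\le\frac54\sqrt\Lambda\,\big(\sqrt{D+o}-\sqrt D\big).
$$

Summing over blocks gives $u_t-u_\ell\le9n/(4\ell)+\frac54\sqrt{\Lambda\mathcal D_t}$.

Finally, the Azuma–Hoeffding inequality gives $\max_iZ_{i,\ell}\le\sqrt{\ell\Lambda/2}$ outside an event of unconditional probability $de^{-\Lambda}=\nu/n$. As $1+\sqrt{\ell\Lambda/2}\le\Lambda\sqrt\ell$, inequality (13) yields $\max_iZ_{i,t}\le b_t^{\rm G}$ for all $t\le n$.

Replacing $x_t$ by $-x_t$ changes neither $\widehat\Sigma$ nor $\mathcal D_t$, and gives the other tail. The total error is at most $2(\nu+\nu/n)\le3\nu$. Only the measurability and diagonal bound of the covariance $\widehat\Sigma$ were used. ∎

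### B.2 Unspent error of the empirical-Bernstein boundary

*Proof of Proposition 4.2.* Drop the index $i$. Put $g(\lambda)=\psi(\lambda)-\lambda^2/2\ge0$ and $V_t^\pm=\sum_{s\le t}(\pm x_s)_+^2$, so that $V_t=V_t^++V_t^-$. For $|x|\le1$ and $0\le\lambda<1$,

$$
\exp(\lambda x-\psi x^2+g\,x_+^2)\le1+\lambda x .
$$

For $x\le0$ this is the inequality of Fan et al. (2015). For $x\ge0$ it follows from $\log(1+u)\ge u-u^2/2$.

Take conditional expectations and use $e^{-u}(1+u)\le1$. Both processes $\exp(\pm\lambda Z_t-\psi V_t+gV_t^\pm)$ are then supermartingales, with or without the term $gV_t^\pm$. Average over the two signs and over $f_\rho$. Call the result $W_t'$ with that term and $W_t$ without it. Both start at one, and

$$
W_t=\int\cosh(\lambda Z_t)e^{-\psi V_t}f_\rho,\qquad W'_t-W_t\ge\frac{V_t}2\int g\,e^{-\lambda|Z_t|-\psi V_t}f_\rho . \tag{14}
$$

A crossing of $b_{\eta,\rho}$ implies $W_t\ge1/\eta$.

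Fix $n$. Let $T$ be the first time at which $W_t\ge1/\eta$ or $V_t\ge1$, truncated at $n$. Let $I$ indicate that one of these two conditions holds at $T$. Ville's inequality, applied conditionally on $\mathcal G_T$, gives

$$
\mathbb P\big(\max_{t\le n}W_t\ge1/\eta\big)\le\eta\,\mathbb E[W_TI].
$$

We have $\mathbb EZ_T^2\le\mathbb EV_T\le2$. With $h=2/\sqrt{1-\delta}$, the event $\mathcal A=\{W_T<1/\eta,\ |Z_T|\le h\}$ therefore has probability at least $1-\eta-2/h^2\ge(1-\delta)/2$.

Put $\kappa'=\frac12\int g\,e^{-h\lambda-2\psi}f_\rho$. On $\mathcal A$, we have $W'_T-W_TI\ge\kappa'$:

- If $I=1$, then $V_T\in[1,2]$ and (14) applies.
- If $I=0$, then $W'_T\ge W_T\ge\int e^{-\psi}f_\rho\ge\kappa'$, because $ge^{-\psi}\le1$.

Off $\mathcal A$, the difference is nonnegative. Hence $\mathbb E[W_TI]\le1-\kappa'(1-\delta)/2=1-\kappa$. Let $n\to\infty$. ∎

### B.3 Main time-uniform theorem

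*Proof of Theorem 5.2.* By Propositions 4.1 and 4.2, the probability that some interval ever fails to contain $\Gamma_{i,t}$ is at most

$$
(1-\kappa)\delta\sum_i\pi_i+3\sum_k\nu_k\le\delta .
$$

Suppose that none fails. Certified pipelines are then feasible, and feasible pipelines are possibly feasible. An oracle is thus possibly feasible and costs no more than any certified pipeline, so it belongs to $\widehat{\mathcal M}_t^{\rm proj}$. This proves (1).

By (4), each interval is contained in that of Li and Zhu. The certified set can therefore only grow, while the possibly feasible set and the least certified cost can only decrease. The three inclusions follow. ∎

### B.4 Contraction rate

We use two standard Gaussian facts.

- *Concentration* (Boucheron et al., 2013, Chapter 5): $\mathbb Ee^{\lambda(\max_iG_i-\mathfrak w)}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$.
- *Sudakov–Fernique* (Chatterjee, 2005): if Gaussian vectors $H,H'$ have equal means and $\mathbb E(H_i-H_j)^2\le\mathbb E(H_i'-H_j')^2$ for all $i,j$, then $\mathbb E\max H\le\mathbb E\max H'$.

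**Lemma B.2.** *Inequality (6) holds. If $\epsilon\ge0$ and $\Delta_{ij}(\Sigma')\le\Delta_{ij}(\Sigma)+\epsilon$ for all $0\le i<j\le d$, then*

$$
\mathrm{ES}_\nu(\Sigma')\le\mathrm{ES}_\nu(\Sigma)+\sqrt{2\epsilon\log(d/\nu)} .
$$

*Proof.* For $\lambda>0$, use $v_+\le e^{\lambda v-1}/\lambda$ and minimize over $u$ to obtain

$$
\mathrm{ES}_\nu(\Sigma)\le\lambda^{-1}\log\big(\nu^{-1}\mathbb Ee^{\lambda\max_iG_i}\big).
$$

Bounding the expectation by concentration or by $de^{\lambda^2\sigma^2/2}$, and optimizing $\lambda$, gives (6).

Let $G'\sim N(0,\Sigma')$, and let $g$ be standard Gaussian and independent of $G\sim N(0,\Sigma)$. Sudakov–Fernique for $(0,G'-u\mathbf 1)$ and $(0,G+\sqrt\epsilon g-u\mathbf 1)$ gives $\mathrm{ES}_\nu(\Sigma')\le\mathrm{ES}_\nu(\Sigma+\epsilon I_d)$. Subadditivity of the maximum and of the positive part bounds the latter by $\mathrm{ES}_\nu(\Sigma)+\mathrm{ES}_\nu(\epsilon I_d)$. Apply (6) to the last term. ∎

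*Proof of Theorem 5.4.* Outside an event of probability $2d^2n^2e^{-3\Lambda}\le\nu/n$, every deviation in Assumption 5.3 with $I\subseteq[1,n]$ is at most $\sqrt{3K\Lambda|I|}$. We work outside this event.

Taking $i=j$ gives $|\widehat B_{is}-p_i|\le\sqrt{6K\Lambda/s}$, which is trivial for $s=1$. Hence

$$
|x_{is}x_{js}-(B_{is}-p_i)(B_{js}-p_j)|\le2\sqrt{6K\Lambda/s}.
$$

Expand the centered product and use $\sum_{s\in I}s^{-1/2}\le2\sqrt{|I|}$ to get

$$
\Big|\sum_{s\in I}(x_{is}x_{js}-\Sigma_{ij})\Big|\le(3\sqrt3+4\sqrt6)\sqrt{K\Lambda|I|}\le15\sqrt{K\Lambda|I|}.
$$

Consequently, $|\sum_{s\in I}\{y_{ij,s}-\Delta_{ij}(\Sigma)\}|\le60\sqrt{K\Lambda|I|}$.

Put $\epsilon=60\sqrt{K\Lambda/\ell}$. The pilot satisfies $|\Delta_{ij}(\widehat\Sigma)-\Delta_{ij}(\Sigma)|\le\epsilon$. Each of the at most $n/\ell$ later blocks contributes at most $2\ell\epsilon$ to $\mathcal D_t$, so $\mathcal D_t\le2n\epsilon$. By (3) and Lemma B.2,

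$$
b_t^{\rm G}\le\sqrt n\,\mathrm{ES}_\nu(\Sigma)+5\sqrt{2n\epsilon\Lambda}+5\Lambda\sqrt\ell+3n/\ell .
$$

Since $n\ge\Lambda$, the ratio $\ell/(n^{2/3}\Lambda^{-1/3})$ lies in $[1,100]$. Substitution gives (5).

For the default schedule, let window $k\ge2$ serve time $t$. Then $\sum_{j<k}1/\log(j+2)<\log t$, which implies

$$
t\le n_k\le t\,e^{1/\log(k+2)},\qquad (k-1)/\log(k+1)\le\log t .
$$

As $t\to\infty$, we have $k\to\infty$ and so $n_k/t\to1$. Since $\omega_k\asymp1/(k\log^2k)$, we also have $\log(1/\nu_k)\le(1+o(1))\log\log t$ and $\Lambda_k=O(\log(dt))$. If $\log^5d\le t$, then $n_k\ge\Lambda_k$ and $t>\ell_k$ for large $t$. Inequalities (4)–(6) now give (2). ∎

### B.5 Oracle identification at the boundary

*Proof of Proposition 5.5.* The claim is trivial if $\operatorname{Cov}(B_1)=0$. Otherwise, write $B_t-p$ as a fixed linear image of a bounded function $\zeta_t$ of $Y_t$ with mean zero and identity covariance. Let $g_t$ be i.i.d. standard Gaussian vectors of the same dimension as $\zeta_t$, independent of the outcomes. For $\gamma,\theta\in(0,1)$, define

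$$
H_t=\sum_{j\ge1}\gamma^{j-1}(\zeta_{t+j}+\theta g_{t+j}),\qquad \mathcal H_t=\sigma(Y_1,g_1,\dots,Y_t,g_t,H_t).
$$

The identity

$$
H_{t-1}=\zeta_t+\theta g_t+\gamma H_t \tag{15}
$$

shows that $(\mathcal H_t)$ is a filtration. Independence of past and future gives $\mathbb E[\zeta_t\mid\mathcal H_{t-1}]=\mathbb E[\zeta_t\mid H_{t-1}]$.

Put $h=\sqrt{1-\gamma^2}$. We first prove that, for fixed $\theta$ and $\gamma\uparrow1$,

$$
\mathbb E\Big|\mathbb E[\zeta_1\mid H_0]-\frac{h^2}{1+\theta^2}H_0\Big|=o(h). \tag{16}
$$

Write $hH_0=h\zeta_1+T+\theta g$, where $T=h\sum_{j\ge2}\gamma^{j-1}\zeta_j$, the vector $g$ is standard Gaussian, and the three terms are independent. By Lindeberg's theorem, $T\Rightarrow N(0,I)$.

Let $\phi_\theta$, $\varphi_\gamma$, $\tilde\varphi_\gamma$ and $\varphi$ be the densities of $\theta g$, $T+\theta g$, $hH_0$ and $N(0,(1+\theta^2)I)$, respectively. Then $\varphi_\gamma=\mathbb E\phi_\theta(\cdot-T)$. Skorokhod's representation and continuity of translation in $L^1$ give

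$$
\varphi_\gamma\to\varphi,\qquad\nabla\varphi_\gamma\to\nabla\varphi,\qquad\tilde\varphi_\gamma\to\varphi\qquad\text{in }L^1 .
$$

The second moments are bounded, so Cauchy–Schwarz also gives $z\tilde\varphi_\gamma(z)\to z\varphi(z)$ in $L^1$.

The second derivatives of $\varphi_\gamma$ are bounded in $L^1$ by those of $\phi_\theta$. Bayes' formula and Taylor's theorem therefore yield

$$
\mathbb E[\zeta_1\mid hH_0=z]\,\tilde\varphi_\gamma(z)=\mathbb E[\zeta_1\varphi_\gamma(z-h\zeta_1)]=-h\nabla\varphi_\gamma(z)+O_{L^1}(h^2).
$$

Since $-\nabla\varphi(z)=z\varphi(z)/(1+\theta^2)$, the right side equals $hz\tilde\varphi_\gamma(z)/(1+\theta^2)+o_{L^1}(h)$. This proves (16).

Now take $\gamma=1-1/(\theta^2n)$, so that $h^2\sim2/(\theta^2n)$. Summing (15) gives

$$
(1-\gamma)\sum_{t=1}^nH_{t-1}=\sum_{t=1}^n(\zeta_t+\theta g_t)+\gamma(H_n-H_0).
$$

By (16) and stationarity,

$$
\sum_{t=1}^n\mathbb E[\zeta_t\mid\mathcal H_{t-1}]=\frac{1+\gamma}{1+\theta^2}\Big\{\sum_{t=1}^n(\zeta_t+\theta g_t)+\gamma(H_n-H_0)\Big\}+r_n,
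$$

where $\mathbb E|r_n|=o(nh)=o(\sqrt n)$. The covariance of $H_t$ is $(1+\theta^2)h^{-2}I$. Hence, for a constant $C'$ depending only on the dimension,

$$
\limsup_n\frac1{\sqrt n}\,\mathbb E\Big|\sum_{t=1}^n\mathbb E[\zeta_t\mid\mathcal H_{t-1}]-2\sum_{t=1}^n\zeta_t\Big|\le C'\theta .
$$

Choose $\theta=\theta_n\to0$ slowly enough that the normalized expectation tends to zero, and let $\mathcal G^{(n)}$ be the corresponding filtration. Mapping $\zeta_t$ back to $B_t-p$ completes the proof. ∎

*Proof of Theorem 5.6.* (a) Use the filtration of Proposition 5.5. The observed data, and hence the output of the rule, are unchanged. For $m<M$, the new excess risks satisfy

$$
\sqrt n\,\Gamma'_{m,n}=c+2\sqrt n(\bar B_{m,n}-p_0)+o_{\mathbb P}(1).
$$

If one of them is nonpositive, the oracle contains a pipeline other than $M$, and reporting $\{M\}$ is an error. Validity therefore gives

$$
\mathbb P(\widehat{\mathcal S}_n=\{M\})\le\delta+\mathbb P\big(\min_{m<M}\Gamma'_{m,n}>0\big).
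$$

By the central limit theorem and the portmanteau theorem, the limit superior of the last probability is at most $\mathbb P(c+2\min_{m<M}G_m\ge0)$. This equals $\mathbb P(2\max_iG_i\le c)$, because $G$ is symmetric, $G_M=0$ and $c>0$.

(b) Pipeline $M$ never misses, so it is always possibly feasible. The output is therefore $\{M\}$ whenever $\min_{m<M}S_{m,n}>b_n^{\rm G}$. We have $(S_{m,n}/\sqrt n)_{m<M}\Rightarrow(c+G_m)_{m<M}$. By Theorem 5.4, $b_n^{\rm G}/\sqrt n\le\mathrm{ES}_{\kappa\delta/6}(\Sigma)+o(1)$ with probability tending to one. The portmanteau theorem and symmetry give the claim.

(c) If the output is $\{M\}$, no cheaper pipeline is certified. Every $m<M$ must therefore have been ruled infeasible. Some $m<M$ has $\pi_m\le1/(M-1)$.

Since $\psi(\lambda)\ge\lambda^2/2$, the integral defining $b_{\eta,\rho}(v)$ is at most $e^{z^2/(2v)}$. Hence $b_{\eta,\rho}(v)\ge\sqrt{2v\log(2/\eta)}$ for every $\rho$. Ruling out this $m$ thus requires

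$$
S_{m,n}>\sqrt{2V_{m,n}\log\{2(M-1)/\delta\}} .
$$

Finally, $V_{m,n}/n\to\sigma^2$ in probability and $S_{m,n}/\sqrt n\Rightarrow N(c,\sigma^2)$, whichever $m<M$ is chosen. ∎

**Natural filtrations.** For outcomes in a standard Borel space, part (a) also holds if validity is required only in the natural filtration of every outcome law. Let $P_t$ be the conditional law of $Y_t$ given $\mathcal G^{(n)}_{t-1}$. The sequence $(P_1,Y_1,P_2,Y_2,\dots)$ can be generated by computing $P_t$ from the earlier terms and an independent uniform variable, and then drawing $Y_t\sim P_t$. Given all the uniform variables, $P_t$ is the conditional law of $Y_t$ in its natural filtration. Integrating the coverage guarantee over those variables gives the inequality used in (a).
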